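\documentclass[envcountsame,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\RDFS}{\ensuremath{\mathit{RDFS}_{+}}\xspace}
\newcommand{\PSpace}{\textsc{PSpace}\xspace}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\ud}{\underline{d}}
\newcommand{\ue}{\underline{e}}

\begin{document}

\title{Safety of Simple Artifact Systems under \RDFS Ontologies:\\
An Elementary Proof of the \PSpace Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safety under \RDFS Ontologies: An Elementary Proof}
\institute{}
\maketitle

\begin{abstract}
A simple artifact system is a process that updates finitely many variables by
querying read-only data. Calvanese, Gianola, Mazzullo, and Montali showed that
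its safety is decidable in \PSpace when the data range over the models of an
ontology in \RDFS, a mild extension of RDFS. Their argument uses amalgamation,
model completion, quantifier elimination, and backward reachability. We give a
short proof whose only external ingredient is Savitch's theorem. The system is
run forward while its data are guessed, and no fact is ever guessed twice, so
the guesses themselves form the required model. The bound holds also when the
ontology and the quantifier-free safety formula are part of the input.
\end{abstract}

\section{Introduction}

A data-aware process should behave correctly whatever data it is run on, so
its verification involves infinitely many transition systems at once. This
problem has been studied at length for \emph{artifact systems}, whose
transitions query a read-only database and update a working
memory~\cite{DHPV09,CGGMR20}. In a \emph{simple artifact system} (SAS), the
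memory is a fixed tuple of variables. Calvanese, Gianola, Mazzullo, and
Montali~\cite{CGMM21,CGMM23} let the data of a SAS range over the models of an
ontology in the description logic (DL) \RDFS. Their main result is that safety
is then decidable in \PSpace~\cite[Theorem~6]{CGMM21}.

The proof in~\cite{CGMM21} first establishes the amalgamation property for
\RDFS ontologies and deduces from it a model completion. Quantifier elimination
in the completion is used to justify a backward reachability procedure. The
space bound then requires a preprocessing of the updates and a nondeterministic
variant of the procedure, adapted from earlier work.

In this paper, we prove the theorem without any of these steps. We run the
system forward, guess the facts about an element when it is created, and forget
unnamed elements that no variable holds. Two observations show that this is
sound. First, \emph{a fact can be guessed only when the youngest of its
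arguments is created}. Hence the guesses cannot conflict, and they define a
single interpretation once all remaining facts are made false. Second, \emph{an
\RDFS inclusion can fail only at one element or along one edge}, and each
element and edge was checked when it appeared. The resulting bound is
polynomial also in the ontology and the safety formula, which are not counted
in~\cite[Theorem~6]{CGMM21}. As a by-product, we recover the correctness and
termination of backward search for these systems.

Guessing a database along a run while storing only a small part of it is an
established idea, used by Spielmann~\cite{Spi03} and by Deutsch, Sui, and
Vianu~\cite{DSV04}. The closest work is that of Boja\'nczyk, Segoufin, and
Toru\'nczyk~\cite{BST13}, who search through the substructures generated by the
variables of a system, for classes of databases that have amalgamation. Our
procedure is in substance theirs, and their method combined with the
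amalgamation argument of~\cite{CGMM21} is the shortest earlier route to the
theorem that we know. What we simplify is the proof of correctness. On that
route, one shows that any two models can be amalgamated over a common
substructure, and then builds a model by induction on the run, amalgamating at
each step and transporting the run along the resulting embeddings. The two
observations above replace both parts: the model is written down at once, and
there are no overlapping models to reconcile. It is the model that repeated
free amalgamation would produce, and the second observation is implicit in the
case analysis of~\cite{CGMM21}. The method of~\cite{BST13} remains more
general, since it covers classes, such as linear orders, in which the remaining
facts cannot all be made false.

The main theorem is proved in full in Sections~\ref{sec:local}
and~\ref{sec:forward}. The appendix concerns only backward search.

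\section{Preliminaries}

We fix some first-order notation and then recall the logic \RDFS
from~\cite{CGMM21}.

\subsection{First-Order Logic Preliminaries}

We use first-order logic with equality over a finite signature $\Sigma$ of
\emph{concept names} (unary predicates), \emph{role names} (binary predicates),
and \emph{individual names} (constants). An interpretation $\Imc$ has a
non-empty, possibly infinite domain. An element is \emph{named} if it
interprets an individual name; distinct names may denote the same element. A
\emph{fact} is an expression $A(u)$ or $P(u,v)$, true or false, where $A$ is a
concept name, $P$ is a role name, and $u,v$ are elements. An \emph{edge} of
$\Imc$ is a pair $(u,v)$ such that some fact $P(u,v)$ is true in $\Imc$.

A \emph{restriction} of $\Imc$ is obtained by keeping a non-empty set of
elements that includes all named ones, with the same interpretation of the
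names and the same truth values for the facts about these elements. For a
restriction $\Wmc$ of $\Imc$, a tuple $\ud$ in $\Wmc$, and a quantifier-free
formula $\varphi$, we have
\begin{equation}\label{eq:qf}
  \Wmc \models \varphi[\ud] \quad\text{iff}\quad \Imc \models \varphi[\ud].
\end{equation}

\subsection{Description Logics Preliminaries}

A \emph{role} is a role name $P$ or its inverse $P^-$, where $P^-(x,y)$ means
$P(y,x)$. Let $A,A_1,\dots,A_p$ be concept names, $L$ a possibly negated
concept name, $R$ a role, and $S$ a possibly negated role. The \RDFS
\emph{inclusions} and their meanings are:
\[
\begin{array}{l@{\qquad}l}
  A_1 \sqcap \dots \sqcap A_p \sqsubseteq L
    & \forall x\,(A_1(x) \land \dots \land A_p(x) \to L(x)),\\
  \exists R.\top \sqsubseteq L & \forall x \forall y\,(R(x,y) \to L(x)),\\
  \exists R.A \sqsubseteq L
    & \forall x \forall y\,(R(x,y) \to (A(y) \to L(x))),\\
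  R \sqsubseteq S & \forall x \forall y\,(R(x,y) \to S(x,y)).
\end{array}
\]
An \RDFS \emph{ontology} $\Omc$ consists of a finite set of inclusions (the
\emph{TBox}) and a finite set of possibly negated assertions $A(a)$, $P(a,b)$,
or $a=b$ about individual names (the \emph{ABox}). We identify $\Omc$ with the
corresponding set of first-order sentences.

\section{A Basic Model-Theoretic Property}\label{sec:local}

Every inclusion with two variables is guarded by a role atom, in the sense
of~\cite{ANB98}. We record the consequence that we need.

\begin{lemma}\label{lem:local}
Let $\Omc$ be an \RDFS ontology and $\Imc$ an interpretation.
\begin{enumerate}
\item[(i)] If $\Imc \models \Omc$, then every restriction of $\Imc$ is a model
  of $\Omc$.
\item[(ii)] If each element and each edge of $\Imc$ lies in some restriction of
  $\Imc$ that is a model of $\Omc$, then $\Imc \models \Omc$.
\end{enumerate}
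\end{lemma}

\begin{proof}
Point~(i) follows from~\eqref{eq:qf}, since all axioms are universal. In
Point~(ii), at least one restriction satisfies the ABox, so $\Imc$ does too. A
counterexample to an inclusion is an element or an edge of $\Imc$.
By~\eqref{eq:qf}, it would be a counterexample in every restriction containing
it, contrary to the hypothesis. \qed
\end{proof}

\section{Safety of Ontology-Based Processes}

We now recall the verification problem, describe the forward search, and prove
first its correctness and then the space bound.

\subsection{Simple Artifact Systems over \RDFS}

An \emph{\RDFS-SAS}~\cite{CGMM21} is a tuple
$\Smc = (\Omc, \ux, \iota, \{\tau_1,\dots,\tau_m\})$, where $\Omc$ is an \RDFS
ontology, $\ux = (x_1,\dots,x_n)$ are the \emph{artifact variables},
$\iota = \bigwedge_i x_i = a_i$ initialises them with individual names, and
each \emph{transition} has the form
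\[
  \textstyle
  \tau_j(\ux,\ux') = \exists \uy\,\bigl(\gamma^j(\ux,\uy) \land
  \bigwedge_{i=1}^{n} x_i' = F^j_i(\ux,\uy)\bigr).
\]
The guard $\gamma^j$ is a conjunction of literals. Each $F^j_i$ is a
\emph{case-defined function}: it is given by literals $\kappa_l(\ux,\uy)$,
exactly one of which holds of any tuple in a model of $\Omc$, and by terms
$t_l(\ux,\uy)$, and its value is $t_l$ when $\kappa_l$ holds. All formulas are
over the signature $\Sigma$ of $\Omc$. By adding trivial assertions $a=a$, we
may assume that $\Sigma$ contains the names $a_i$, and at least one individual
name.

In models of $\Omc$, an update $x'_i = F^j_i(\ux,\uy)$ just says
$\bigvee_l (\kappa_l \land x'_i = t_l)$. Using one tuple
$\uy = (y_1,\dots,y_r)$ for all transitions, we can therefore write
\[
  \textstyle
  \tau := \bigvee_j \tau_j \qquad\text{as}\qquad
  \exists \uy\;\theta(\ux,\uy,\ux'),
\]
where $\theta$ is quantifier-free and is obtained in polynomial time. Nothing
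else about the form of $\theta$ will be used.

A \emph{run} in $\Imc$ is a sequence $\ud^0,\dots,\ud^k$ of $n$-tuples, with
$k \ge 0$, such that $\Imc \models \tau[\ud^h,\ud^{h+1}]$ for all $h<k$. A
\emph{state formula} is a quantifier-free formula in the variables $\ux$. Given
a state formula $\nu$, called the \emph{safety formula}, $\Smc$ is
\emph{unsafe} w.r.t.\ $\nu$ if some model of $\Omc$ has a run from a tuple
satisfying $\iota$ to a tuple satisfying $\nu$. Otherwise it is \emph{safe}.
The \emph{safety problem} asks which of the two is the case.

\subsection{Forward Search for \RDFS-SASs}\label{sec:forward}

The \emph{view} of an $n$-tuple $\ud$ in $\Imc$ is the pair $(\Wmc,\ud)$, where
$\Wmc$ is the restriction of $\Imc$ to the named elements and the entries of
$\ud$. By~\eqref{eq:qf}, a tuple and its view satisfy the same state formulas.
A \emph{configuration} is a view $(\Wmc,\ud)$ taken in a model of $\Omc$, so
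that $\Wmc \models \Omc$ by Lemma~\ref{lem:local}(i). Isomorphic configurations
are identified.

\emph{Forward search} guesses a configuration $(\Wmc,\ud)$ satisfying $\iota$
and repeats the following \emph{round}. It accepts if it is ever in a
configuration satisfying $\nu$.
\begin{enumerate}
\item \textbf{Create.} Add at most $n+r$ new elements to $\Wmc$. Guess the
  truth values of the facts of $\Wmc$ that involve a new element.
\item \textbf{Check.} Guess tuples $\ue,\ud'$ in $\Wmc$. Abort unless
  $\Wmc \models \Omc$ and $\Wmc \models \theta[\ud,\ue,\ud']$.
\item \textbf{Forget.} Replace $(\Wmc,\ud)$ by the view of $\ud'$ in $\Wmc$.
\end{enumerate}

\begin{theorem}\label{thm:correct}
For an \RDFS-SAS $\Smc$, a configuration $c$ can lead to a configuration $c'$
in $k$ rounds iff some model of $\Omc$ has a run $\ud^0,\dots,\ud^k$ in which
$\ud^0$ has view $c$ and $\ud^k$ has view $c'$. In particular, forward search
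can accept iff $\Smc$ is unsafe w.r.t.\ $\nu$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ Let the run be in $\Imc \models \Omc$, let $h<k$, and choose
$\ue$ with $\Imc \models \theta[\ud^h,\ue,\ud^{h+1}]$. Starting from the view
of $\ud^h$, add the missing entries of $\ue$ and $\ud^{h+1}$, and guess the
facts as they are in $\Imc$. The result is a restriction of $\Imc$, so it
passes the check by Lemma~\ref{lem:local}(i) and~\eqref{eq:qf}. Thus one round
leads from the view of $\ud^h$ to the view of $\ud^{h+1}$.

$(\Rightarrow)$ Carry out the $k$ rounds from $c = (\Wmc_0,\ud^0)$, always
creating elements that have never been used before. Let $\Wmc_h$ and $\ud^h$ be
the values of $\Wmc$ and $\ud'$ at the check of round $h$. Define $\Imc$ on all
the elements that ever occur: names are interpreted as in $\Wmc_0$, and a fact
is true iff it is true in $\Wmc_0$ or was guessed true in some round.

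A fact is given a truth value at most once. Indeed, this happens at the start
if all its arguments are in $\Wmc_0$, and otherwise it can happen only in the
round that creates its youngest argument. So every fact of $\Wmc_h$ has the
same value in $\Wmc_h$ as in $\Imc$, that is, $\Wmc_0,\dots,\Wmc_k$ are
restrictions of $\Imc$. They are models of $\Omc$, and each element and each
edge of $\Imc$ lies in one of them. Hence $\Imc \models \Omc$ by
Lemma~\ref{lem:local}(ii). By~\eqref{eq:qf}, the checked instances of $\theta$
hold in $\Imc$, so $\ud^0,\dots,\ud^k$ is a run in $\Imc$. Its first and last
views are the same as in $\Wmc_0$ and $\Wmc_k$, namely $c$ and $c'$. \qed
\end{proof}

\begin{example}
Let $\Omc$ contain
$\exists\mathsf{reviews}.\mathsf{Paper} \sqsubseteq \mathsf{Expert}$ and
$\mathsf{Expert} \sqsubseteq \lnot\mathsf{Student}$. Suppose that a round
creates a paper reviewed by a stored element $u$ and then forgets the paper.
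While $u$ stays stored, the guard $\mathsf{Student}(u)$ still fails, as it
should: the round could pass its check only if $\mathsf{Expert}(u)$ had been
guessed true, and $\mathsf{Student}(u)$ false, when $u$ first appeared.
\hfill$\triangleleft$
\end{example}

The main theorem now follows from Savitch's theorem~\cite{Sav70}, by which
every language accepted by a nondeterministic machine in polynomial space is
decided by a deterministic machine in polynomial space.

\begin{theorem}\label{thm:main}
Given an \RDFS-SAS $\Smc$ and a safety formula $\nu$, safety of $\Smc$ w.r.t.\
$\nu$ is decidable in space polynomial in the combined size of $\Omc$, $\ux$,
$\iota$, $\tau_1,\dots,\tau_m$, and $\nu$.
\end{theorem}

\begin{proof}
In forward search, $\Wmc$ never has more than $N = |\Sigma| + 2n + r$ elements.
Renumbering them after each round, we store $\Wmc$ with $O(|\Sigma| N^2)$ bits.
The initial guess is a model of $\Omc$ all of whose elements are named. Every
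test takes polynomial time, since $\iota$, $\theta$, and $\nu$ are
quantifier-free and each axiom of $\Omc$ has at most two variables. By
Theorem~\ref{thm:correct}, unsafety is thus accepted in nondeterministic
polynomial space, and Savitch's theorem applies. \qed
\end{proof}

Holding $\Omc$ and $\nu$ fixed gives the bound as stated
in~\cite[Theorem~6]{CGMM21}.

\begin{remark}
The appendix of~\cite{CGMM21} removes case-defined functions by splitting each
transition into conjunctive ones, with a single case index shared by all
updates. As written, this can lose behaviour. If one update branches on
$A(x_1),\lnot A(x_1)$ and another on $B(x_2),\lnot B(x_2)$, only two of the
four combinations remain. Listing all combinations can instead give $2^n$
transitions. The issue does not arise here, because $\theta$ is only ever
evaluated. \hfill$\triangleleft$
\end{remark}

\subsection{Backward Search for \RDFS-SASs}

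Although Theorem~\ref{thm:main} does not depend on it, the procedure
of~\cite{CGMM21} can be justified in the same terms. For an existential formula
$\psi(\ux)$, let $\mathsf{QE}(\psi)$ be the strongest state formula that $\psi$
implies in the models of $\Omc$. This is the formula computed by the
elimination procedure of~\cite[Remark~3]{CGMM21}. Put
\[
  \phi_0 = \nu, \qquad
  \phi_{k+1} =
  \mathsf{QE}\bigl(\exists\ux'(\tau(\ux,\ux') \land \phi_k(\ux'))\bigr).
\]
At stage $k = 0,1,\dots$, \emph{backward search} answers \textsf{safe} if
$\Omc \models \phi_k \to \bigvee_{h<k}\phi_h$. Failing that, it answers
\textsf{unsafe} if $\iota \land \phi_k$ is satisfiable in a model of $\Omc$,
and otherwise it goes on to the next stage.

\begin{corollary}\label{cor:back}
For every \RDFS-SAS and safety formula, backward search is effective,
terminates, and gives the correct answer.
\end{corollary}

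\begin{proof}[Sketch]
By Theorem~\ref{thm:correct}, $\phi_k$ holds in exactly those configurations
from which $k$ rounds can lead to one satisfying $\nu$. Backward search is
therefore a breadth-first search of a finite graph. The full proof is in the
appendix. \qed
\end{proof}

\section{Conclusions}

The \PSpace bound for safety of \RDFS-SASs follows from two observations: a
forward search guesses each fact at most once, and inclusions can be checked
edge by edge. The proof does not use that the axioms are Horn or that the
guards are conjunctive. It applies unchanged to any quantifier-free $\theta$,
and to any finite TBox of sentences $\forall x\,\alpha(x)$ and
$\forall x\forall y\,(R(x,y) \to \beta(x,y))$ with $\alpha,\beta$
quantifier-free.

Some restriction on the axioms is needed for this search to be sound. If $P$
could be declared functional, one round might create and forget a $P$-successor
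of $a$ in $A$, and the next one a $P$-successor of $a$ outside $A$. Both checks
would succeed, although no model contains both successors.

\appendix

\section{Appendix}

\subsection*{Proof of Corollary~\ref{cor:back}}

Let $G$ be the directed graph whose vertices are the configurations and whose
arcs are the successful rounds. It is finite and computable, by the proof of
Theorem~\ref{thm:main}. For a configuration $c$, let $\delta_c(\ux)$ be the
conjunction of all literals over $\ux$ and $\Sigma$, including equalities and
their negations, that hold in $c$. A tuple in a model of $\Omc$ satisfies
$\delta_c$ iff its view is $c$.

In models of $\Omc$, the formula $\mathsf{QE}(\psi)$ is equivalent to
$\bigvee_c \delta_c$, where $c$ ranges over the views of the tuples that
satisfy $\psi$ in some model of $\Omc$. Indeed, $\psi$ implies this
disjunction, and any state formula implied by $\psi$ holds in each such $c$ and
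so follows from $\delta_c$. Let $X_k$ be the set of configurations satisfying
$\phi_k$. By Theorem~\ref{thm:correct} for one round, $X_{k+1}$ is then the set
of predecessors of $X_k$ in $G$. In particular, $\phi_{k+1}$ can be computed.

Put $B_k = \bigcup_{h<k} X_h$. A state formula is satisfiable in a model of
$\Omc$ iff it holds in some configuration. So the two tests at stage $k$ ask
whether $X_k \subseteq B_k$, and whether some member of $X_k$ satisfies
$\iota$. Both are decidable. As long as the first test fails, $B_k$ grows
strictly, hence the search terminates.

If the answer is \textsf{unsafe}, then $G$ has a path from a configuration
satisfying $\iota$ to one satisfying $\nu$. By Theorem~\ref{thm:correct},
$\Smc$ is unsafe, and the transitions taken along the path form a witnessing
trace. If the answer is \textsf{safe} at stage $k$, then $B_k$ contains
$X_0,\dots,X_k$ and is therefore closed under predecessors. Thus it contains
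every configuration from which one satisfying $\nu$ can be reached. No member
of $B_k$ satisfies $\iota$, because the second test failed at all earlier
stages. By Theorem~\ref{thm:correct}, $\Smc$ is safe. \qed

\end{document}
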